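# Sharp bounds for the maximum likelihood degree of linear mixed models with any number of variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest possible ML degree and REML degree of a normal linear mixed model with any number of variance components, given the numbers of distinct eigenvalues of the covariance matrices of the data and of the error contrasts. For two components the answers reduce to the upper bounds of Grządziel (arXiv:1608.08789). We then compute the ML degree exactly under a commutativity condition, which every model with two components satisfies. For two components we also give sharp bounds for the number of solutions in the parameter set and for the number of local maxima.

## 1. Introduction

The maximum likelihood (ML) degree of a statistical model counts the complex solutions of its likelihood equations for generic data [1]. Gross, Drton and Petrović [7] computed it, together with its restricted (REML) counterpart, for the one-way random effects model and for balanced two-way layouts. Grządziel [8] treated an arbitrary linear mixed model with two variance components and proved that its ML and REML degrees are at most $2d+d_0-4$ and $2d-3$. Here $d_0$ and $d$ count the distinct eigenvalues of the covariance matrices of the data and of the error contrasts.

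Later work concerns mainly linear covariance models with zero mean [15]. The ML degree of a generic model of this kind was found in [3] for two parameters and in [12] for three and four parameters. Diagonal models were settled by Eur, Fife, Samper and Seynnaeve [6]. These formulas allow neither a general mean structure nor arbitrary covariance matrices.

Here we allow both, together with any number $r+1$ of variance components. With the convention $0^0=1$, put

$$
R_r(d)=d(d-2)^r-(d-1)(d-3)^r,\qquad 
\Delta_r(d,e)=R_r(d)+e\sum_{j=1}^{r}(e-1)^{j-1}R_{r-j}(d).
$$

Our main result is that **the ML degree is at most $\Delta_r(d,d_0-1)$, the REML degree is at most $R_r(d)$, and both bounds are attained for all $r\ge1$ and $d,d_0\ge3$.** Smaller values of $d$ or $d_0$ occur only for $r=1$. The first two cases are:

| Components | Largest ML degree | Largest REML degree |
|---|---|---|
| 2 | $2d+d_0-4$ | $2d-3$ |
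| 3 | $3d^2-11d+9+(d_0-1)(2d+d_0-5)$ | $3d^2-11d+9$ |

We count critical points by means of logarithmic forms and Euler characteristics. This method comes from [1, 10, 14] and was applied to Gaussian models in [5]. The main difficulty in our setting is that neither the polynomials in the likelihood nor their exponents are generic.

Section 2 introduces the model and the tools. Sections 3 and 4 contain the two bounds and the models attaining them. Section 5 gives the exact formula in the commuting case, Section 6 counts the solutions in the parameter set, and Section 7 concludes.

We write $A'$, $|A|$ and $\mathcal M(A)$ for the transpose, determinant and column space of a matrix, $\|x\|$ for the Euclidean norm, and $[w^r]$ for the coefficient of $w^r$ in a power series. A *form* is a homogeneous polynomial. Several forms *cross normally* if, at every point of the complex projective space $\mathbb P^r$, those that vanish have linearly independent differentials.

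## 2. Model with $r+1$ variance components

Let $Y$ be a normally distributed $n\times1$ vector with

$$
E(Y)=X\beta,\qquad \operatorname{Cov}(Y)=\Sigma(s)=s_0I_n+s_1V_1+\dots+s_rV_r. \tag{2.1}
$$

Here $r\geq 1$, the matrix $X$ is $n\times p$ of rank $p<n$ (possibly $p=0$), the $V_i$ are symmetric and non-negative definite, and $s$ lies in $\mathcal S=\{s_0>0,\ s_1,\dots,s_r\ge0\}$. Choose $B$ with $BB'=I_{n-p}$ and $BX=0$, and put $\Sigma_B(s)=B\Sigma(s)B'$. We always assume that

$$
\mathcal M([X,V_1,\dots,V_r])\ne\mathbb R^n, \tag{2.2}
$$

$$
I_{n-p},\ BV_1B',\dots,BV_rB'\ \text{ are linearly independent}. \tag{2.3}
$$

For $r=1$, condition (2.2) is the one imposed in [8] for the ML bound. Condition (2.3) says that $s$ is identifiable from $BY$.

For an observed value $y$, let $z=By$ and $Q(s)=z'\Sigma_B(s)^{-1}z$. After eliminating $\beta$ as in [8, Section 2], twice the log-likelihood and twice the restricted log-likelihood are, up to constants,

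$$
l(s)=-\log|\Sigma(s)|-Q(s),\qquad l^*(s)=-\log|\Sigma_B(s)|-Q(s).
$$

The *ML degree* is the number, for generic $y$, of isolated complex critical points of $l$ with $|\Sigma(s)||\Sigma_B(s)|\ne0$. The *REML degree* is defined in the same way from $l^*$, with $|\Sigma_B(s)|\neq0$. Whenever we compute a degree exactly, all critical points turn out to be isolated.

Let $d_0$ and $d$ be the largest numbers of distinct eigenvalues of $\Sigma(s)$ and $\Sigma_B(s)$ for real $s$. Let $H$ and $G$ be the square-free parts of $|\Sigma(s)|$ and $|\Sigma_B(s)|$, taken monic in $s_0$. Their discriminants with respect to $s_0$ are non-zero, so $\deg H=d_0$ and $\deg G=d$. By (2.2), some non-zero vector is annihilated by $X'$ and all $V_i$. Hence $s_0$ divides $G$ and $H$. Put

$$
g=G/s_0,\qquad h=H/\gcd(G,H),\qquad \delta=\deg g=d-1,\qquad e=\deg h\le d_0-1 .
$$

**Proposition 2.1.**

(a) There are a constant $u$, positive for generic $y$, and a form $f$ of degree $\delta-1$ such that
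$$
Q=\frac{u}{s_0}+\frac fg=\frac{F}{s_0g},\qquad F=ug+s_0f .
$$

(b) We have $d,d_0\ge2$. If $r\ge2$, then $d,d_0\ge3$.

*Proof.* Splitting off the common kernel of the $BV_iB'$ gives $\Sigma_B(s)=s_0I\oplus A(s)$. The matrix $A(0,1,\dots,1)$ is positive definite, so $g$ is the square-free part of $|A(s)|$. For real $s$, the polynomial $\lambda\mapsto g(s_0-\lambda,s_1,\dots,s_r)$ vanishes at every eigenvalue of the symmetric matrix $A(s)$, and therefore annihilates it. Its constant term is $g(s)$. Thus the entries of $g(s)A(s)^{-1}$ are forms of degree $\delta-1$. This proves (a), with $u$ the squared length of the projection of $z$ on the common kernel.

If $d=1$, then $\Sigma_B(s)=s_0I$, contrary to (2.3). If $d=2$, then $A(s)=g(s)I$, and (2.3) forces $r=1$. The same argument applies to $\Sigma$. ∎

Write $s=\sigma(1,\theta)$ with $\theta\in\mathbb C^r$. Then
$$
l=-n\log\sigma-\log|\Sigma(1,\theta)|-Q(1,\theta)/\sigma .
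$$
The equation $\partial l/\partial\sigma=0$ gives $\sigma=Q(1,\theta)/n$. Substitution in the remaining equations identifies the critical points of $l$, with their multiplicities, with the zeros of $\mathrm d\log\varphi$ on $U$, where

$$
\varphi=|\Sigma|\,Q^n,\qquad U=\mathbb P^r\setminus\{s_0ghF=0\}. \tag{2.4}
$$

Let $\mathcal Q$ be the real span of the entries of $\Sigma_B(s)^{-1}$, regarded as functions of $s$. Call the model *rich* if the functions $Q$, for $y\in\mathbb R^n$, fill a subset of $\mathcal Q$ with non-empty interior. Generic data then give a generic element of $\mathcal Q$.

**Proposition 2.2.** In a rich model, all critical points of $l$ and $l^*$ are non-degenerate for generic $y$.

*Proof.* By (2.3), the map $s\mapsto\Sigma_B(s)^{-1}$ is an immersion. So at every $s$ under consideration, the gradients of the elements of $\mathcal Q\otimes\mathbb C$ fill $\mathbb C^{r+1}$. The maps $(s,Q)\mapsto\nabla l$ and $(s,Q)\mapsto\nabla l^*$ are therefore submersions, and the parametric form of Sard's theorem applies. ∎

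Besides Bertini's theorem, we use two standard facts.

**(F1)** Let $D$ be a simple normal crossing divisor with affine complement $U$ in a smooth projective variety of dimension $r$. If the divisor of a rational function $\varphi$ has support exactly $D$, then $\mathrm d\log\varphi$ has finitely many zeros in $U$, of total multiplicity $(-1)^r\chi(U)$. This is [1, Theorem 4] combined with the logarithmic Gauss–Bonnet formula; see [14].

**(F2)** Under a small perturbation of a holomorphic 1-form, an isolated zero splits into isolated zeros of the same total multiplicity.

## 3. The ML degree of the model

We first leave the model aside and consider arbitrary complex forms. Let $g=g_1\cdots g_k$ and $h=h_1\cdots h_m$ be products of non-constant forms, of total degrees $\delta\ge1$ and $e\ge0$. Let $f$ have degree $\delta-1$, let $F=ug+s_0f\neq0$, and define $U$ by (2.4).

We say that these data are in *general position* if:

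- $u\ne0$, and $s_0,f,g_1,\dots,g_k,h_1,\dots,h_m$ cross normally;
- $s_0,F,g_1,\dots,g_k,h_1,\dots,h_m$ cross normally outside $Z=\{g=s_0f=0\}$.

By Bertini's theorem, the first condition implies the second for all but finitely many $u$. In particular, general position can be reached by an arbitrarily small perturbation.

**Lemma 3.1.** Assume general position, with $k=1$ and $m\le1$. Let $\varphi=F^as_0^{a_0}g^bh^c$ have degree zero, where $a,a_0,b,c$ are non-zero integers. If $r\ge2$, assume also that $a+a_0+b\ne0$. Then $\mathrm d\log\varphi$ has exactly $\Delta_r(\delta+1,e)$ zeros in $U$, counted with multiplicity.

*Proof.* At a point of $Z$ with $s_0\ne0$ we have $\mathrm dF=u\,\mathrm dg+s_0\,\mathrm df$, so $g,h,F$ cross normally there.

Blow up the smooth locus $\{s_0=g=0\}$, which is empty if $r=1$. In the chart $g=s_0v$ we have $F=s_0(uv+f)$. Consider a point of the exceptional divisor $s_0=0$ at which $uv+f=0$. If $v=0$, then $f=0$, and the vanishing functions among $s_0,v,uv+f,h$ have independent differentials. If $v\neq0$, then $uv+f$ can replace $v$ as a coordinate, since its derivative in $v$ equals $u$ at that point. The remaining points of the exceptional divisor have $v=0$ in the chart $s_0=gv$, where $F=g(u+vf)$ is $g$ times a unit.

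The boundary of $U$ in the blow-up thus has simple normal crossings. The order of $\varphi$ along the exceptional divisor is $a+a_0+b$. By (F1), the number of zeros is $(-1)^r\chi(U)$.

If $s_0$ and some forms of degrees $b_i$ cross normally, the adjunction formula shows that the common zero set of these forms in $\mathbb C^r=\{s_0\neq0\}$ has Euler characteristic

$$
[x^r]\,(1+x)^r\prod_i\frac{b_ix}{1+b_ix}
=(-1)^r[w^r]\,\frac1{1+w}\prod_i(-\psi_{b_i}),\qquad \psi_b=\frac{bw}{1-(b-1)w}.
$$

The equality follows from the substitution $x=-w/(1+w)$.

In $\mathbb C^r$ we have $\{F=g=0\}=\{f=g=0\}$. The forms $s_0,F,h$ cross normally everywhere, since $F=ug$ on $s_0=0$. Inclusion–exclusion therefore gives

$$
\begin{aligned}
(-1)^r\chi(U)&=[w^r]\,\frac{(1+\psi_e)(1+2\psi_\delta+\psi_\delta\psi_{\delta-1})}{1+w}\\
&=[w^r]\,(1+\psi_e)\,\frac{1+2w}{(1-(\delta-1)w)(1-(\delta-2)w)} .
\end{aligned}
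$$

The last fraction is $\sum_{j\geq0}R_j(\delta+1)w^j$, and the result follows. ∎

In a mixed model, the factors of $g$ and $h$ may carry different exponents, so the products cannot be perturbed directly. The next lemma deals with this.

**Lemma 3.2.** Suppose that $\delta\ge2$ or $r=1$, but do not assume general position. For complex $a,b_i,c_j$, put $a_0=-a\delta-\sum b_i\deg g_i-\sum c_j\deg h_j$ and
$$
\omega=a\,\mathrm d\log F+a_0\,\mathrm d\log s_0+\sum_i b_i\,\mathrm d\log g_i+\sum_j c_j\,\mathrm d\log h_j .
$$
Then $\omega$ has at most $\Delta_r(\delta+1,e)$ isolated zeros in $U$.

*Proof.* Let $\Omega$ be the set of exponent vectors for which all of
$$
a,\quad a_0,\quad b_i,\quad c_j,\quad a+b_i,\quad\text{and, if } r\ge2,\quad a+a_0+b_i
$$
are non-zero. On the subspace where all $b_i=b$ and all $c_j=c$, we have
$$
a_0=-\delta(a+b)-ec,\qquad a+a_0+b=(1-\delta)(a+b)-ec .
$$
None of the listed linear functions vanishes identically there. Hence $\Omega$ is open, dense and connected, and it contains an integer point of this subspace. By (F2), we may assume general position and exponents in $\Omega$.

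We claim that the zeros of $\omega$ cannot approach a point $x\in\mathbb P^r\setminus U$ while the exponents converge in $\Omega$. It suffices to find a holomorphic vector field $\xi$ near $x$ such that $\omega(\xi)$ is holomorphic and its value at $x$ is one of the listed functions.

If $x\notin Z$, take local coordinates that include the equations of the boundary components through $x$. Let $\xi=t\,\partial/\partial t$ for one such equation $t$. The value of $\omega(\xi)$ at $x$ is the exponent of that component.

If $x\in Z$, then $r\ge2$. The forms among $s_0,f,g_i,h_j$ that vanish at $x$ are part of a coordinate system. After multiplying two of them by units, we have
$$
F=x_1\cdots x_\alpha+y_1\cdots y_\gamma,\qquad \alpha\geq1,\quad \gamma\in\{1,2\}.
$$
Here the $x$'s define the vanishing $g_i$, and the $y$'s define the vanishing members of $\{s_0,f\}$. For $\xi=x_1\partial/\partial x_1+y_1\partial/\partial y_1$ we get $\xi F=F$. The value of $\omega(\xi)$ at $x$ is then $a+a_0+b_i$ or $a+b_i$ for some $i$. This proves the claim.

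Consequently, the set of zeros in $U\times\Omega$ is proper over $\Omega$. Its fibres are compact algebraic subsets of the affine variety $U$, so they are finite. By (F2), their total multiplicity is constant on $\Omega$. We may therefore pass to the integer point with equal $b_i$ and equal $c_j$. Now $\omega$ involves only the products $g$ and $h$. A second perturbation puts $g,h,f,u$ in general position with $k=1$ and $m\le1$. Lemma 3.1 and (F2) finish the proof. ∎

**Theorem 3.1.** The ML degree of the model (2.1) is at most $\Delta_r(d,e)$, and hence at most $\Delta_r(d,d_0-1)$.

*Proof.* By Proposition 2.1, the function $\varphi$ in (2.4) is $F^n$ times a product of integer powers of $s_0$ and of the irreducible factors of $g$ and $h$. Lemma 3.2 gives the first bound. The second follows because $R_j(d)\ge0$ for $j<r$ and $e(e-1)^{j-1}$ is non-decreasing in $e=0,1,2,\dots$. ∎

To attain the bound, we need covariance matrices whose determinants are powers of smooth forms. The next three lemmas provide them. As in the construction of Herzog, Ulrich and Backelin [9], we treat products first and sums afterwards. Chebyshev polynomials serve to keep the matrices real and symmetric. The use of Clifford algebras for quadratic forms follows [13], and the products of rotations were suggested by quantum signal processing [11].

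A *pencil* is a real square matrix $W(x)$ that depends linearly on a vector $x$. It is *orthogonal* if $W(x)'W(x)=\|x\|^2I$. Every non-negative quadratic form $q=\sum\ell_i^2$ satisfies $qI=\Gamma^2$ for a symmetric pencil $\Gamma$: take $\Gamma=\sum\ell_i\Gamma_i$ with anticommuting symmetric involutions $\Gamma_i$. Pencils can be made to commute by letting them act on different factors of a tensor product.

Call a real form $\gamma$ of degree $\delta$ *realizable* if $P+P'=2\gamma I$ for some product $P$ of $\delta$ orthogonal pencils. The empty product realizes $1$. Let $T_\delta$ be the Chebyshev polynomial, and put
$$
T_\delta(t,x)=\|x\|^\delta\,T_\delta(t/\|x\|),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
Then $T_\delta(t,x)$ is a form of degree $\delta$ in $(t,x)$.

**Lemma 3.3.** If $\gamma$ is realizable and has degree $\delta\ge1$, there are symmetric pencils $A,\tilde A$, commuting for each $x$, such that
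$$
A^2+\tilde A^2=\|x\|^2I,\qquad T_\delta(A(x),x)=\gamma(x)I .
$$

*Proof.* Let $P=W_1\cdots W_\delta$ realize $\gamma$. Let $W$ be the orthogonal pencil with blocks $W_1,\dots,W_\delta$ in positions $(1,2),(2,3),\dots,(\delta,1)$. Then $W^\delta$ is block diagonal. Its blocks are cyclic rearrangements of the product $P$, and they are orthogonally similar to $P$ for $x\ne0$. Hence $W^\delta+(W')^\delta=2\gamma I$. Take $A=\frac12(W+W')\otimes I_2$ and $\tilde A=\frac12(W-W')\otimes J$. ∎

**Lemma 3.4.** For every real form $\gamma$ of degree $\delta\ge1$, the form $\varepsilon\gamma$ is realizable whenever $|\varepsilon|$ is small enough.

*Proof.* A linear form $\ell$ with $|\ell|\le\|x\|$ is realized by $\ell I+\Gamma\otimes J$, where $\Gamma^2=(\|x\|^2-\ell^2)I$.

Suppose that $P$ realizes $\gamma$, and let $q$ be a quadratic form with $|q|\le\|x\|^2$. The matrix $\hat P=P\oplus P'$ also realizes $\gamma$. We have $\hat P=\gamma I+S$, where $S$ is skew and anticommutes with $\hat J=J\otimes I$. On two new tensor factors, take symmetric pencils $\Gamma_\pm$ with $\Gamma_\pm^2=\frac12(\|x\|^2\pm q)I$. Then $W=\Gamma_++\Gamma_-\hat J$ is orthogonal, and
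$$
W\hat PW=\gamma qI+2\gamma\,\Gamma_+\Gamma_-\hat J+\|x\|^2S .
$$
The last two terms are skew, so $\gamma q$ is realizable. By induction, the lemma holds for products of linear forms.

In particular, there is $\kappa>0$ such that $\kappa\Pi$ is realizable on $\mathbb R^4$, where
$$
\Pi(\eta)=2^{\delta-1}\prod_{j=0}^{\delta-1}\Big(\eta_1-\eta_3\cos\frac{2\pi j}\delta+\eta_4\sin\frac{2\pi j}\delta\Big).
$$
The factorization of $T_\delta(t)-\cos\delta\phi_2$ gives
$$
\Pi(\cos\phi_1,\sin\phi_1,\cos\phi_2,\sin\phi_2)=\cos\delta\phi_1-\cos\delta\phi_2 .
$$

Now let $\gamma_1,\gamma_2$ be realizable forms of degree $\delta$. Place the corresponding pairs from Lemma 3.3 on separate tensor factors. In the pencils realizing $\kappa\Pi$, replace $\sum\eta_iW_i$ by $\sum W_i\otimes\eta_i$, with
$$
\eta=2^{-1/2}(A_1,\tilde A_1,A_2,\tilde A_2).
$$
For fixed $x$, every joint eigenvalue of these four matrices has the form
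$$
2^{-1/2}\|x\|(\cos\phi_1,\sin\phi_1,\cos\phi_2,\sin\phi_2),\qquad \|x\|^\delta\cos\delta\phi_i=\gamma_i(x).
$$
The new pencils are therefore orthogonal, and their product realizes $2^{-\delta/2}\kappa(\gamma_1-\gamma_2)$. So the forms satisfying the lemma constitute a vector space. It contains all monomials. ∎

**Lemma 3.5.** Let $\delta,e\ge2$ and $x=(s_1,\dots,s_r)$. There are symmetric pencils $A,C$, forms $g,h$ of degrees $\delta,e$, and positive integers $\mu,\mu'$ such that $s_0,g,h$ cross normally and
$$
|s_0I+A(x)|=g^\mu,\qquad |s_0I+C(x)|=h^{\mu'},\qquad \operatorname{tr}C(x)=0 .
$$

*Proof.* Take
$$
g=2^{1-\delta}\big(T_\delta(s_0,x)-\gamma_1(x)\big),\qquad h=2^{1-e}\big(T_e(s_0,x)-\gamma_2(x)\big).
$$
The linear system spanned by $T_\delta(s_0,x)$ and the forms of degree $\delta$ in $x$ has no base points, and likewise for $e$. So $s_0,g,h$ cross normally for generic real $\gamma_1,\gamma_2$. This remains true for $(\varepsilon\gamma_1,\varepsilon\gamma_2)$ with finitely many exceptional $\varepsilon$. By Lemma 3.4, we may thus take $\gamma_1,\gamma_2$ small and realizable.

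Let $r\ge2$, and let $-A$ be the first pencil that Lemma 3.3 gives for $\gamma_1$. The identity $T_\delta(-A(x),x)=\gamma_1(x)I$ is polynomial, so it holds for complex $x$. Hence $|s_0I+A(x)|$ vanishes only where $g$ does. The smooth form $g$ is irreducible, so the determinant is a power of $g$. For $r=1$ and small $\gamma_1$, the form $g$ splits into real linear factors, and we take $A$ diagonal.

The pencil $C$ is obtained in the same way. Its trace is zero because $h$ has no term of degree $e-1$ in $s_0$. ∎

**Theorem 3.2.** For all $r\ge1$ and $d,d_0\ge3$, there is a model (2.1) with these values of $r,d,d_0$, satisfying (2.2) and (2.3), whose ML degree equals $\Delta_r(d,d_0-1)$.

*Proof.* Apply Lemma 3.5 with $\delta=d-1$ and $e=d_0-1$. Write $A=\sum s_iA_i$ and $C=\sum s_iC_i$, of orders $N$ and $N_1$, and put $\hat A_i=I_N\otimes A_i$.

We first express small multiples of the $\hat A_i$ as compressions of copies of the $C_i$, by Choi's method [2]. A smooth hypersurface of degree at least two is not a cone, so $I,C_1,\dots,C_r$ are linearly independent. Choose symmetric $C_i^*$ of trace zero such that $\operatorname{tr}(C_i^*C_j)$ is $1$ for $i=j$ and $0$ otherwise. For small $\varepsilon>0$, the matrix
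$$
\Theta=N_1^{-1}I_{N_1}\otimes I_{N^2}+\varepsilon\sum_iC_i^*\otimes\hat A_i
$$
is positive definite. Write $\Theta=\sum_{k=1}^Kv_kv_k'$ and regard $v_k$ as an $N_1\times N^2$ matrix $E_k$. For symmetric $D$, taking the partial trace of $(D\otimes I)\Theta$ gives
$$
\sum_kE_k'DE_k=\frac{\operatorname{tr}D}{N_1}I+\varepsilon\sum_i\operatorname{tr}(DC_i^*)\hat A_i .
$$
The matrix $E$ obtained by stacking the $E_k$ thus satisfies $E'E=I$ and $E'(I_K\otimes C_i)E=\varepsilon\hat A_i$.

Define a model with $n=1+KN_1$ by
$$
V_i=0\oplus\big(I_K\otimes(\lambda I+C_i)\big),\qquad B=1\oplus E',
$$
where the columns of $X$ form a basis of $\ker B$. For large $\lambda$, the $V_i$ are non-negative definite. Put $t=s_0+\lambda(s_1+\dots+s_r)$ and
$$
A_*(s)=tI+\varepsilon A(x),\qquad g_*(s)=g(t,\varepsilon x),\qquad h_*(s)=h(t,x).
$$
Then
$$
\Sigma_B=s_0\oplus(I_N\otimes A_*),\qquad |\Sigma_B|=s_0g_*^{N\mu},\qquad |\Sigma|=s_0h_*^{K\mu'}. \tag{3.1}
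$$
Normal crossing of $s_0,g_*,h_*$ is a Zariski open condition on $(\lambda,\varepsilon)$, and it holds at $(0,1)$. We can therefore secure it with $\lambda$ large and $\varepsilon$ small. The model then has the required $d$ and $d_0$, and $e=d_0-1$. The first coordinate vector shows that (2.2) holds. Condition (2.3) holds because $\{g_*=0\}$ is not a cone.

By (3.1), $Q=u/s_0+\operatorname{tr}(SA_*^{-1})$, where $u\ge0$ is arbitrary and $S=\sum_{k=1}^Nz_kz_k'$ is an arbitrary non-negative definite matrix of order $N$. So the model is rich. The linear system spanned by the forms $f=g_*\operatorname{tr}(SA_*^{-1})$ contains every $\partial g_*/\partial s_i$, as one sees by taking $S=\partial A_*/\partial s_i$. It has no base points because $g_*$ is smooth. By Bertini's theorem, $g_*,h_*,f,u$ are in general position for generic data.

Finally, $\varphi=F^ns_0^{1-n}g_*^{-n}h_*^{K\mu'}$ satisfies the assumptions of Lemma 3.1. The zeros counted there are simple by Proposition 2.2. ∎

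## 4. The REML degree of the model

The vector $BY$ follows a model of the form (2.1) with $p=0$ and covariance matrix $\Sigma_B(s)$. Its function $l$ is our $l^*$, and it has $H=G$, so that $e=0$. This leads to the following result.

**Theorem 4.1.** The REML degree of the model (2.1) is at most
$$
R_r(d)=d(d-2)^r-(d-1)(d-3)^r .
$$
For all $r\ge1$ and $d\ge3$, the models of Theorem 3.2 attain this bound.

*Proof.* The bound is Theorem 3.1 with $e=0$. In the model (3.1) we have $n-p=1+N^2$ and $N=\mu\delta$. Hence
$$
|\Sigma_B|\,Q^{n-p}=F^{1+N^2}s_0^{-N^2}g_*^{N\mu-1-N^2}.
$$
The three exponents are non-zero. So is their sum $N\mu-N^2$, because $\delta\ge2$. Apply Lemma 3.1 with $h=1$, and then Proposition 2.2. ∎

## 5. Models with commuting covariance matrices

Suppose now that the $V_i$ commute with one another, and that the $BV_iB'$ do too. This is automatic for $r=1$. Let $\ell_i$, $i\in\mathcal I$, be the $d$ distinct linear forms that are eigenvalues of $\Sigma_B(s)$. Let $\ell_j$, $j\in\mathcal J$, be the $e$ further forms that are eigenvalues of $\Sigma(s)$. Then
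$$
Q=\sum_{i\in\mathcal I}\frac{u_i}{\ell_i},\qquad |\Sigma|=\prod_{j\in\mathcal I\cup\mathcal J}\ell_j^{\nu_j},\qquad \sum_j\nu_j=n ,
$$
with all $\nu_j\geq0$, and $\nu_j>0$ for $j\in\mathcal J$. The $u_i$ are the squared lengths of the projections of $z$ on the joint eigenspaces, so the model is rich. Write $\operatorname{rk}T$ for the dimension of the span of $\{\ell_j:j\in T\}$.

We use the following form of [6, Theorem 1.1]. If non-zero linear forms $\ell_i$, $i\in\mathcal I$, span the dual of a $k$-dimensional space, then for generic $u$ the function $\sum_i(\log\ell_i+u_i/\ell_i)$ has
$$
(-1)^k\sum_{T\subseteq\mathcal I}(-1)^{|T|}2^{\operatorname{rk}T} \tag{5.1}
$$
critical points, counted with multiplicity. The next theorem extends this to arbitrary multiplicities and an unknown mean.

**Theorem 5.1.** Under the commutativity assumption, the ML degree equals
$$
(-1)^{r+1}\sum_{S\subseteq\mathcal J}\ \sum_{T\subseteq\mathcal I}(-1)^{|S|+|T|}\,2^{\operatorname{rk}(S\cup T)-\operatorname{rk}S}.
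$$
The REML degree is given by the terms with $S=\emptyset$.

*Proof.* Blow up the non-empty intersections $L\subset\mathbb P^r$ of the hyperplanes $\ell_j=0$, in order of increasing dimension. By [4], the arrangement becomes a simple normal crossing divisor with one component $D_L$ for each $L$. The components through any point correspond to a chain of subspaces. The order of $\ell_j$ along $D_L$ is $1$ if $\ell_j$ vanishes on $L$, and $0$ otherwise.

It follows that near any point, one of the $\ell_i$, $i\in\mathcal I$, is divisible by all the others. Thus the zero divisor of $Q$ moves in a linear system without base points. For generic $u$, it is smooth and crosses the $D_L$ normally. The function $\varphi$ has order $n$ along it.

If some $\ell_i$ with $i\in\mathcal I$ vanishes on $L$, the order of $\varphi$ along $D_L$ is
$$
\sum_{j:\ \ell_j|_L=0}\nu_j-n .
$$
This is negative, because the forms with $\nu_j>0$ have no common zero. For every other $L$, the term $-n$ is absent and the order is positive. By (F1) and Proposition 2.2, the ML degree is $(-1)^r\chi(U)$.

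For $S\subseteq\mathcal J$, let $L_S$ be the subspace of $\mathbb P^r$ defined by $\ell_j=0$, $j\in S$. Let $U_S\subseteq L_S$ be the set where all $\ell_i$, $i\in\mathcal I$, and $Q$ are non-zero. Then $\chi(U)=\sum_S(-1)^{|S|}\chi(U_S)$, and it remains to show that
$$
\chi(U_S)=-\sum_{T\subseteq\mathcal I}(-1)^{|T|}2^{\operatorname{rk}(S\cup T)-\operatorname{rk}S}.
$$
If some $\ell_i$, $i\in\mathcal I$, lies in the span of the $\ell_j$, $j\in S$, both sides are zero. Otherwise, apply the preceding blow-up argument on $L_S$ to the forms $\ell_i$, $i\in\mathcal I$, with all $\nu_i=1$. It shows that $(-1)^{\dim L_S}\chi(U_S)$ is the number (5.1) for the restricted forms, with $k=\dim L_S+1$. This is the required identity. The REML case is the case $\mathcal J=\emptyset$. ∎

**Corollary 5.1.** For $r=1$, the ML degree is exactly $2d+e-3$, where $e$ is the number of distinct eigenvalues of $V_1$ that are not eigenvalues of $BV_1B'$. The REML degree is exactly $2d-3$.

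*Proof.* The set $S=\emptyset$ contributes $1-2d+4(d-1)=2d-3$. Each singleton contributes $1$, and larger sets contribute $0$. ∎

Thus the bound $2d+d_0-4$ of [8] exceeds the ML degree by exactly the number of non-zero eigenvalues that the two matrices share.

**Corollary 5.2.** The balanced additive layout with a common mean and $r\ge2$ crossed random factors, each with at least two levels, has ML degree $2^r$.

*Proof.* If factor $i$ has $q_i$ levels, the forms in $\mathcal I$ are $s_0$ and $s_0+(n/q_i)s_i$. The only form in $\mathcal J$ is $s_0+\sum_i(n/q_i)s_i$. Any $r+1$ of these forms are independent, so $S=\emptyset$ and $S=\mathcal J$ contribute $1$ and $2^r-1$. ∎

For $r=2$ this is the value four obtained in [7, Section 6].

## 6. Solutions in the parameter set and the one-way layout

For two variance components, the dependence on $d_0$ disappears if we count only the solutions in $\mathcal S$. Let $r=1$, and let $m_1>\dots>m_d=0$ be the distinct eigenvalues of $BV_1B'$.

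**Theorem 6.1.**

(a) With probability one, $l$ has at most $2d-2$ critical points and at most $d$ local maxima in $\mathcal S$. The corresponding bounds for $l^*$ are $2d-3$ and $d-1$.

(b) For every $q\ge2$, there is a one-way random effects model with a common mean, $q$ groups and $d=q$, in which all four bounds are attained simultaneously with positive probability.

*Proof.* (a) With probability one, all $u_i>0$. In the coordinate $t=s_0/s_1$,
$$
\varphi(t)=|tI+V_1|\Big(\sum_{i=1}^d\frac{u_i}{t+m_i}\Big)^n .
$$
The sum has one zero between each two consecutive poles, and no other finite zeros. So all zeros and poles of $\varphi$ are real and non-positive, and $\varphi(\infty)$ is finite and non-zero. The poles are the $d$ points $-m_i$.

If there are $k$ distinct zeros and poles in all, then $\mathrm d\log\varphi$ has $k-2$ zeros on $\mathbb P^1$. The $k$ points divide the real projective line into $k$ arcs. At least $k-2d$ of the arcs have zeros of $\varphi$ at both ends, and each of these contains a critical point by Rolle's theorem. The set $\mathcal S$ corresponds to $t\in(0,\infty]$, which lies in an arc ending at the pole $0$. Hence it contains at most $2d-2$ critical points. For $l^*$ we have $k=2d-1$, which gives $2d-3$.

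The local maxima of $l$ correspond to those of the profile $L=-\log\varphi$ as a function of $\theta=s_1/s_0\in[0,\infty)$. If there are $j$ of them, at least $j-1$ are interior, and there are $j-1$ local minima between them. Thus there are at least $2j-2$ critical points. The same holds for $l^*$, and the bounds on the maxima follow.

(b) Take group sizes $n_i=K^{q+1-i}$ and let the integer $K$ tend to infinity. The non-zero eigenvalues of $V_1$ are the $n_i$. Those of $BV_1B'$ are the non-zero eigenvalues of $\operatorname{diag}(n_i)-(n_in_j/n)_{i,j}$, that is, the $q-1$ roots of
$$
\sum_j\frac{n_j}{n_j-m}=0 .
$$
At $m=cn_{i+1}$, with $c>1$ fixed, the left side tends to $i+1/(1-c)$. Hence $d=q$ and $m_i/n_{i+1}\to1+1/i$ for $i<q$.

Choose data with $u_q=n$ and $u_i=8q$ for $i<q$. Then, uniformly in $\theta\ge0$,
$$
\theta L'(\theta)=-\sum_{j=1}^q\frac{n_j\theta}{1+n_j\theta}+(8q+o(1))\sum_{i=1}^{q-1}\frac{m_i\theta}{(1+m_i\theta)^2}.
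$$
This is at least $q+o(1)$ at the points $1/m_i$, $i<q$. It is at most $-1+o(1)$ at the points $K^{1/2}/m_i$, $i<q$, and at $K^{-1/2}/m_1$. For large $K$, the derivative therefore has $2q-2$ sign changes, starting from a negative value. By (a) it has no other zeros. So $L$ has a local maximum at $0$ and $q-1$ interior ones.

For $l^*$, the first sum is replaced by $\sum_{i<q}m_i\theta/(1+m_i\theta)$. The signs at $1/m_i$ and $K^{1/2}/m_i$ are unchanged, which gives $2q-3$ critical points and $q-1$ local maxima. All the sign conditions persist on an open set of data. ∎

**Remark 6.1.** In the one-way layout with $q$ groups and a general mean structure containing the intercept, $d\le q$ by [8, Proposition 5.1]. Thus at most $2q-2$ of the up to $3q-3$ complex solutions lie in $\mathcal S$. Examples with two modes were given in [7, Section 7]. Theorem 6.1 shows that the largest possible number of modes for generic data is $q$ for ML and $q-1$ for REML.

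## 7. Conclusion

The eigenvalue counts $d$ and $d_0$ used in [8] determine the largest possible ML and REML degrees for every number of variance components, whatever the sample size. For two components, the degrees of each individual model are given by Corollary 5.1, and the worst-case number of modes by Theorem 6.1. The extremal models of Theorem 3.2 are large, and we do not know the least sample size at which the bounds can be attained.
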